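# Kernel spatial prediction without mixing: the kissing number governs the rate

Claude

*Autonomous unpublished manuscript*

*Prévision spatiale à noyaux sans mélange : le nombre de contact régit la vitesse*

**Abstract.** We study the spatial predictor of Dabo-Niang, Ternynck and Yao, which multiplies a kernel on the covariates by a kernel on the sites, when the stationary field satisfies no mixing or ergodic assumption. After averaging over bandwidths, its quadratic risk exceeds that of the regression function by at most a negative power of the sample size, uniformly over bounded fields with a Lipschitz regression function. For predictors that ignore the sites, this excess cannot tend uniformly to zero. Up to factors polynomial in the dimension $d$ of the covariate, the best exponent is the reciprocal of the kissing number of $\mathbb R^d$, even if the bandwidths are tuned to the law of the field.

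**Résumé.** Nous étudions le prédicteur spatial à deux noyaux sans hypothèse de mélange. Moyenné sur ses fenêtres, il a un excès de risque qui décroît uniformément à une vitesse polynomiale, ce qui est impossible si l'on ignore les sites. À des facteurs polynomiaux en $d$ près, le meilleur exposant est l'inverse du nombre de contact de $\mathbb R^d$.

## 1. Introduction

Local averaging was first understood for independent observations, for which it is consistent under every distribution [16, 10]. Its extension to random fields has relied on conditions of weak dependence. Biau and Cadre [4] studied kernel prediction for mixing fields. Dabo-Niang, Ternynck and Yao [7, 8] then added a second kernel, acting on the distance between sites, and a nearest-neighbor version followed in [1]. Under polynomial mixing, the error bound of [7] is $b+(\hat n b^d\rho^N)^{-1/2}$, where $\hat n$ is the sample size and $b,\rho$ are the two bandwidths. This bound improves as $\rho$ grows, so it shows only the cost of the site kernel.

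We ask whether the site kernel provides a guarantee that is unavailable without the sites. It does so for fields that are merely stationary.

Recent bounds allow slow mixing [9], but they still depend on a mixing rate. Under ergodicity alone, local averaging can be inconsistent [11], and no estimator of the regression function is always consistent [15]. Prediction remains possible. For ergodic time series, aggregated kernel predictors are consistent in the Cesàro sense, without a rate [3]. Online algorithms of another kind compete with Lipschitz functions on arbitrary sequences, with an exponent of order $1/d$ [12]. We know of no uniform rate for the predictor of [7] without a dependence condition.

We obtain a rate $\hat n^{-\gamma}$ and show that, for large $d$, the best exponent satisfies
$$\frac{c}{d^2\tau_d}\le\gamma\le\frac{Cd^4}{\tau_d},$$
where $\tau_d$ is the kissing number. It is therefore exponentially small in $d$, whereas the exponent for independent data is $2/(d+2)$. Geometric constants of this type occur as multiplicative factors in Stone's lemma [16] and in Aldaz's bounds for averages over balls [2]. Here the constant enters the exponent.

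The predictor is defined in Section 2. Section 3 contains the results and their proofs.

## 2. Kernel spatial predictor and its excess risk

Let $Z=(X_i,Y_i)_{i\in\mathbb Z^N}$ be a strictly stationary field in $\mathbb R^d\times\mathbb R$, and let $r(x)=\mathbb E[Y_0\mid X_0=x]$. We observe $X_0$, and the field on $\mathcal O_n=\{-n,\dots,n\}^N\setminus\{0\}$, a set of $\hat n$ sites. The predictor of $Y_0$ proposed in [7] is
$$\hat Y_{b,\rho}=\sum_{i\in\mathcal O_n}w_iY_i,\qquad w_i\propto K_1\Big(\frac{X_0-X_i}{b}\Big)K_2\Big(\frac{\|i\|}{n\rho}\Big),\qquad\sum_i w_i=1 .$$
Sites at which the product of kernels is positive are called *neighbors*. If there is none, then $w_i=1/\hat n$, which gives the empirical mean $\bar Y$. For a probability measure $\lambda$ on pairs of bandwidths, put
$$\hat Y_\lambda=\int\hat Y_{b,\rho}\,d\lambda(b,\rho).$$
The *excess risk* of a predictor $\hat Y$ is
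$$\mathcal E(\hat Y)=\mathbb E(Y_0-\hat Y)^2-\mathbb E(Y_0-r(X_0))^2 .$$

**Remark 1.** For independent data, $\mathcal E(\hat Y)=\mathbb E(\hat Y-r(X_0))^2$. Under dependence it may be negative. By convexity, $\mathcal E(\hat Y_\lambda)\le\int\mathcal E(\hat Y_{b,\rho})\,d\lambda$.

## 3. Assumptions and results

We use the following assumptions, with $0<\kappa\le1$.

**A1:** $\kappa\mathbf 1_{\{\|x\|\le1\}}\le K_1(x)\le\mathbf 1_{\{\|x\|\le1\}}$ and $\kappa\mathbf 1_{[0,1]}\le K_2\le\mathbf 1_{[0,1]}$;

**A2:** each kernel is $\Lambda$-Lipschitz on its support;

**A3:** $\|X_0\|\le1$, $|Y_0|\le1$, and $r$ is $1$-Lipschitz.

**Remarks.**

- A1 is the two-sided kernel bound of [7], after normalization. Indicator kernels satisfy A1 and A2, which are assumed throughout.
- We assume no density, no mixing, and no independence between errors and covariates.
- The kissing number $\tau_d$ is the largest number of unit vectors of $\mathbb R^d$ at mutual distances at least $1$. Classically, $2^{(0.2075+o(1))d}\le\tau_d\le3^d-1$; see [6].
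- Constants $c,C,d_0$ depend only on $N,\kappa,\Lambda$. Constants $c_d,C_d$ may also depend on $d$.

For $0<\delta<1$, define a random scale $t$ as follows. Choose an integer $l\ge0$ with probability $\delta(1-\delta)^l$, then choose $t$ uniformly in $I_l=(2^{-l-1},2^{-l}]$. Let $\lambda_n$ be the law of $(b,\rho)=(tb_n,t)$, where $b_n=n^{-N/(2d)}$.

**Theorem 3.1.** *There is $\delta$, depending only on $N,d,\kappa,\Lambda$, such that every stationary field satisfying A3 obeys*
$$\mathcal E(\hat Y_{\lambda_n})\le\int\mathcal E(\hat Y_{b,\rho})\,d\lambda_n\le C_d\,\hat n^{-c/(d^2\tau_d)} .$$
*Moreover, $\limsup_n\mathcal E(\hat Y_{\lambda_n})\le0$ for every stationary field with $\mathbb EY_0^2<\infty$, without A3.*

The proof rests on three deterministic lemmas. Put $D=N+d$. For $z=(s,x)\in\mathbb R^N\times\mathbb R^d$, let $|z|=\max(\|s\|,\|x\|)$ and $K(z)=K_1(x)K_2(\|s\|)$. Then $K$ is $2\Lambda$-Lipschitz and at least $\kappa^2$ on $\{|z|\le1\}$.

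Fix a finite set $\mathcal P\subset\mathbb R^D$, and let $\nu(z,t)=\#\{y\in\mathcal P:|y-z|\le t\}$. Let $T_t$ be the operator on $\ell^2(\mathcal P)$ with matrix
$$T_t(z,y)=\frac{K((z-y)/t)}{S_t(z)},\qquad S_t(z)=\sum_{y\in\mathcal P}K((z-y)/t).$$

The first lemma is a form of the known bounds in [10, 2]. Its proof is the random ordering argument used for the Caro–Wei inequality.

**Lemma 1.** *With $A=5^N\kappa^{-2}\tau_d$, one has $\sum_zT_t(z,y)\le A$ for every $y$. Consequently $\|T_t\|\le\sqrt A$.*

**Proof.** We may take $t=1$ and $y=0$. Split the unit ball of $\mathbb R^N$ into at most $5^N$ sets of diameter at most $1$. This divides the points $z\in\mathcal P$ with $|z|\le1$ into classes.

Order one class at random, and keep each point that precedes all other points of its class within distance $1$. The point $z$ is kept with probability at least $1/\nu(z,1)$. The $x$-components of the kept points lie in the unit ball at mutual distances greater than $1$. Any two of them make an angle greater than $\pi/3$, so there are at most $\tau_d$.

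Hence $\sum_{|z|\le1}1/\nu(z,1)\le5^N\tau_d$, which gives the first claim. The second follows from Jensen's inequality. ∎

**Lemma 2.** *Let $\Pi$ be the averaging projection for a partition of $\mathcal P$ into sets of diameter at most $\epsilon t_0$, where $\epsilon\le1/8$. Then*
$$\frac1{t_0}\int_{t_0}^{2t_0}\|(T_t-\Pi T_t\Pi)f\|^2\,dt\le C\,25^D\epsilon\,\|f\|^2 .$$

**Proof.** Take $t_0=1$. Let $|z-z'|\le\epsilon$ and $|y-y'|\le\epsilon$, and write $\nu_\pm=\nu(z,t\pm\epsilon)$. Both $S_t(z)$ and $S_t(z')$ are at least $\kappa^2\nu_-$, and they differ by at most $2\Lambda\epsilon\nu_-+\nu_+-\nu_-$. Using $\min(1,x)\le2x/(1+x)$, we get
$$\Big|\frac1{S_t(z)}-\frac1{S_t(z')}\Big|\le C\Big(\frac{\epsilon}{\nu_-}+\frac1{\nu_-}-\frac1{\nu_+}\Big).$$
The integral of $1/\nu_--1/\nu_+$ over $t\in[1,2]$ telescopes and is at most $2\epsilon/\nu(z,1/2)$.

The numerators $K((z-y)/t)$ and $K((z'-y')/t)$ differ by at most $4\Lambda\epsilon$, except for $t$ in an interval of length at most $2\epsilon$. Therefore
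$$\int_1^2|T_t(z,y)-T_t(z',y')|\,dt\le C\epsilon\,\frac{\mathbf 1_{\{|z-y|\le3\}}}{\nu(z,1/2)} .$$
Averaging over $z'$ and $y'$ gives the same bound for the entries of $R_t=T_t-\Pi T_t\Pi$.

A ball of radius $3$ is covered by $25^D$ sets of diameter $1/2$, so the sum of this bound over $z$ is at most $C\,25^D\epsilon$. Finally, $R_t$ is a difference of stochastic matrices, so $\|R_tf\|^2\le2\sum_{z,y}|R_t(z,y)|f(y)^2$. ∎

The next lemma shows that a suitable random scale removes the factor $A$ entirely. We compare averages with martingales, as in [13], and use random dyadic grids, as in [14].

**Lemma 3.** *There is $\delta\ge c/(d\tau_d)$ such that, for all $\mathcal P$ and $f$, the mean of $\|f-T_tf\|^2$ over the random scale $t$ is at most $\|f\|^2$.*

**Proof.** Let $q$ be a positive integer. Translate the dyadic grids of $\mathbb R^D$ by one uniform vector of $[0,2^q)^D$. For $k\ge-q$, let $\mathcal D_k$ be the resulting grid of side $2^{-k}$ and $\Pi_k$ its averaging projection. In this proof, $\mathbb E$ refers to the translation, and $\operatorname{av}_l$ is the mean over $t\in I_l$.

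By Lemma 2, we can choose $q\le Cd$ so that $p:=(1-2^{1-q})^D\ge1/2$ and
$$\operatorname{av}_l\|(T_t-\Pi_kT_t\Pi_k)u\|^2\le2^{-j}\|u\|^2\qquad(k=l+q+j-1,\ j\ge1).\tag{1}$$

Fix $l$. Let $\chi(z)$ indicate that the cube of $\mathcal D_l$ containing $z$, and all cubes adjacent to it, lie in a single cube of $\mathcal D_{l-q}$. Then $\mathbb E[\chi(z)\mid\mathcal D_l]=p$, and $\chi\,(I-T_t)\Pi_{l-q}f=0$ for $t\in I_l$. Put
$$u_0=(\Pi_{l+q}-\Pi_{l-q})f,\qquad u_j=(\Pi_{l+q+j}-\Pi_{l+q+j-1})f,\qquad h=\sum_{j\ge1}u_j ,$$
so that $f-\Pi_{l-q}f=u_0+h$. Since $\langle\chi h,u_0\rangle=0$, Lemma 1 gives
$$\begin{aligned}p\|f-T_tf\|^2&=\mathbb E\|\chi\,(I-T_t)(u_0+h)\|^2\\&\le\mathbb E\Big[\|\chi h\|^2+2|\langle\chi h,T_t(u_0+h)\rangle|+8A\|u_0\|^2+2\|T_th\|^2\Big].\end{aligned}$$
The function $h$ depends only on $\mathcal D_l$, so $\mathbb E\|\chi h\|^2=p\,\mathbb E\|h\|^2$.

Let $i\ge1$, $j\ge0$ and $k=l+q+\max(i,j)-1$. Then $\Pi_k$ annihilates $\chi u_i$ or $u_j$. By (1),
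$$\operatorname{av}_l|\langle\chi u_i,T_tu_j\rangle|\le2^{-(i+j)/4}\|u_i\|\|u_j\|,\qquad\operatorname{av}_l\|T_tu_i\|^2\le2^{-i}\|u_i\|^2 .$$
Hence both $\operatorname{av}_l|\langle\chi h,T_t(u_0+h)\rangle|$ and $\operatorname{av}_l\|T_th\|^2$ are at most
$$\Big(\sum_{j\ge0}2^{-j/4}\|u_j\|\Big)^2\le7\sum_{j\ge0}2^{-j/4}\|u_j\|^2 .$$

For $k>-q$, set $a_k=\mathbb E\|(\Pi_k-\Pi_{k-1})f\|^2$, so that $\sum_ka_k\le\|f\|^2$. We have shown that
$$\operatorname{av}_l\|f-T_tf\|^2\le\sum_{k>l+q}a_k+72A\sum_{k>l-q}2^{-(k-l-q)_+/4}a_k .$$
Multiply by $\delta(1-\delta)^l$, with $\delta\le1/20$, and sum over $l\ge0$. Writing $\theta_k=(1-\delta)^{(k-q)_+}$, the coefficient of $a_k$ is at most
$$1-\theta_k+72A\delta\theta_k\Big(2q+\sum_{j\ge1}\frac{2^{-j/4}}{(1-\delta)^{j}}\Big)\le1-\theta_k+144A(q+4)\delta\theta_k .$$
The right-hand side equals $1$ for $\delta=1/(144A(q+4))$. ∎

**Proof of Theorem 3.1.** Suppose that $|Y_0|\le1$. Let $g$ be bounded and $L$-Lipschitz, and put $f_i=Y_i-g(X_i)$. We use Calderón's transference argument [5].

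Apply Lemma 3 to the points $(i/n,X_i/b_n)$ with $i\in\{-m,\dots,m\}^N$. At sites of $\{-m+n,\dots,m-n\}^N$, the values $(T_tf)_i$ agree with those computed on the whole lattice. Take expectations and let $m\to\infty$. Stationarity yields
$$\int\mathbb E\big(f_0-(T_tf)_0\big)^2\,d\lambda_n\le\mathbb Ef_0^2 .$$

Let $\nu_t$ be one plus the number of neighbors of site $0$. The value of $T_t$ applied to $(g(X_i))$ at site $0$ is within $Lb_n$ of $g(X_0)$. Also $|(T_tY)_0-\hat Y_{tb_n,t}|\le2/(\kappa^2\nu_t)$, including when there is no neighbor. Since $|Y_0-\hat Y_{b,\rho}|\le2$,
$$\int\mathbb E(Y_0-\hat Y_{b,\rho})^2d\lambda_n\le\mathbb E(Y_0-g(X_0))^2+4Lb_n+\frac8{\kappa^2}\int\mathbb E\,\nu_t^{-1}\,d\lambda_n .\tag{2}$$

Under A3, split the unit ball into $C_d(tb_n)^{-d}$ sets of diameter at most $tb_n$. Take a block of at least $c(nt)^N$ sites with diameter at most $nt$. The translates of $1/\nu_t$ over this block sum to at most the number of sets. Thus
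$$\mathbb E\,\nu_t^{-1}\le C_d\,t^{-D}n^{-N/2}.$$
This is at most $C_dn^{-N/4}$ unless $t<n^{-N/(4D)}$, an event of probability at most $2n^{-N\delta/(4D)}$. Taking $g=r$ in (2) proves the first assertion, with exponent $\delta/(4D)$.

Without A3, the same count in a ball of radius $R$ shows that the last integral in (2) has upper limit at most $\mathbb P(\|X_0\|>R)$. It therefore tends to zero.

When there is a neighbor, $w_i$ is at most $1+\kappa^{-2}$ times the corresponding entry of $T_t$. Lemma 1 and transference then give $\mathbb E(\sum_iw_iV_i)^2\le C_d\,\mathbb EV_0^2$ whenever $V_i$ is a fixed function of $(X_i,Y_i)$. We may thus truncate $Y$ with a uniformly small error and apply (2) after rescaling. Approximating $r(X_0)$ in $L^2$ by $g(X_0)$ finishes the proof. ∎

The following theorem shows that the kissing number cannot be removed from the exponent.

**Theorem 3.2.** *Let $d\ge d_0$. For every $n$, there is a stationary field satisfying A3 such that, for every probability measure $\lambda$,*
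$$\mathcal E(\hat Y_\lambda)\ge c_d\,\hat n^{-Cd^4/\tau_d}.$$
*In particular, with suprema over stationary fields satisfying A3, both*
$$\sup_Z\inf_{b,\rho}\mathcal E(\hat Y_{b,\rho})\qquad\text{and}\qquad\inf_\lambda\sup_Z\mathcal E(\hat Y_\lambda)$$
*lie between $c_d\,\hat n^{-Cd^4/\tau_d}$ and $C_d\,\hat n^{-c/(d^2\tau_d)}$.*

**Proof.** We build a star whose leaves are neighbors of its center but not of each other. A rare value at the center then spoils the prediction at every leaf. Repeating this at all scales costs very little variance.

*Step 1: the star.* Take a kissing configuration, and let $\eta=1/(2\sqrt d)$. For a unit vector $x$ and a uniform unit vector $e$, we have $\mathbb E\langle x,e\rangle^2=1/d$ and $\mathbb E\langle x,e\rangle^4\le3/d^2$. The Paley–Zygmund inequality gives $\mathbb P(\langle x,e\rangle\ge\eta)\ge3/32$.

By the usual cap-averaging argument for spherical codes, some cap $\{\langle x,e\rangle\ge\eta\}$ contains $m\ge3\tau_d/32$ points $x_1,\dots,x_m$ of the configuration. Put $v_0=0$ and $v_a=(x_a-\eta e)/\sqrt{1-\eta^2}$. Then
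$$\tfrac12\le\|v_a\|\le1,\qquad\|v_a-v_{a'}\|\ge1+\tfrac1{8d}\qquad(a\ne a',\ a,a'\ge1).\tag{3}$$
Set
$$M=m+1,\qquad Q=M^8,\qquad H=20000\,d^2/\kappa,\qquad L=\log\hat n/\log M,$$
$$P=\lceil1+4H^2L/M\rceil,\qquad B=M^P,\qquad J=Q^{P+1}.$$
We take $d_0$ large; in particular $H^4\le M$. Note that $B\le M^2\hat n^{4H^2/M}$.

*Step 2: a stopped product.* Let $\sigma_1,\sigma_2,\dots$ be independent uniform digits in $\{0,\dots,m\}$. Put $\xi(0)=-H$, and $\xi(a)=1+(H+1)/m\in[1,2]$ for $a\ge1$. Thus $\xi$ has mean one.

Starting from $F_0=1$, let $F_l=F_{l-1}\xi(\sigma_l)$ if $|F_{l-1}|\le B$, and $F_l=F_{l-1}$ otherwise. This martingale is bounded by $u=BH$. Denote its limit by $F$.

For $\epsilon=1/\log H$, we have $\mathbb E\xi^2\le\mathbb E|\xi|^{2+\epsilon}\le1+4H^2/M\le2$. Since $B^\epsilon\ge e^P$,
$$\mathbb E[F_l^2;\,|F_l|>B]\le B^{-\epsilon}e^{4H^2L/M}\le\tfrac12\qquad(l\le L).\tag{4}$$

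*Step 3: the field.* Let $e_1$ be a unit vector, $s=1/(12J)$, $s_j=sQ^{j/J}$ and $b_0=sQ^{-1/2}$. The $X_i$ are independent. Each equals $0$ or $b_0e_1$ with probability $1/4$ each. With probability $1/(2J)$, it belongs to *cluster* $j\in\{1,\dots,J\}$, where
$$X_i=10js\,e_1+s_j\sum_{l\ge1}Q^{-l}v_{\sigma_l(i)}$$
with independent digits $\sigma_l(i)$. The clusters lie in the unit ball, at distance at least $6s$ from each other and from the two atoms. Prescribing a cluster and $l$ digits has probability $\mu_l=M^{-l}/(2J)$.

Let $F(i)$ be the limit of Step 2 for the digits of site $i$, with $F(i)=0$ at the two atoms. With one independent fair sign $\zeta$ and an amplitude $0<\alpha\le1/u$, put
$$Y_i=r(X_i)+\zeta\alpha F(i),\qquad r(x)=(b_0-\|x\|)_+ .$$
This field is stationary, has regression function $r$, and satisfies A3.

*Step 4: reduction.* For given bandwidths, define
$$\Gamma=\mathbb E\Big[F(0)\sum_iw_iF(i)\Big],\qquad\beta=\mathbb E\Big[\mathbf 1_{\{X_0\ne0\}}\sum_iw_i\mathbf 1_{\{X_i=0\}}\Big].$$
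We shall prove that, for some $C_d\ge1$ and all $(b,\rho)$,
$$\Gamma\le-\tfrac12+C_du^2\beta .\tag{5}$$
Assume this, and let $\bar\beta=\int\beta\,d\lambda$. Averaging over $\zeta$ removes the cross terms between $r$ and $F$. By Jensen's inequality, the error due to $r$ is at least $b_0^2\bar\beta^2$. Hence
$$\mathcal E(\hat Y_\lambda)\ge b_0^2\bar\beta^2-2\alpha^2\int\Gamma\,d\lambda\ge b_0^2\bar\beta^2+\alpha^2-2\alpha^2C_du^2\bar\beta\ge\alpha^2-\frac{\alpha^4C_d^2u^4}{b_0^2}.$$
Choose $\alpha^2=b_0^2/(2C_d^2u^4)$. Then
$$\mathcal E(\hat Y_\lambda)\ge\alpha^2/2\ge c_dB^{-20}\ge c_d\,\hat n^{-80H^2/M},$$
which is the desired bound.

*Step 5: extreme bandwidths.* Since $\Gamma\le u^2$ and $u\ge1$, inequality (5) holds whenever $\beta\ge c_d$. Let $k$ be the number of observed sites with $\|i\|\le n\rho$.

Suppose that $b\ge b_0$. Given $X_0=b_0e_1$, the sites with $X_i=0$ receive expected total weight at least $\kappa/4$, also when $k=0$. Thus $\beta\ge\kappa/16$.

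Now let $b<b_0$, and let $\Omega$ be the event that site $0$ belongs to a cluster and has no neighbor. Conditioning on $\Omega$ does not decrease the probability that an observed $X_i$ equals $0$. Therefore
$$\beta\ge\mathbb P(\Omega)/4.\tag{6}$$

For each $j$, let $l=l(j)\ge1$ be the integer for which
$$t_j:=bQ^l/s_j\in[Q^{-1/2},Q^{1/2}).$$
After reordering, the $J$ numbers $\log_Qt_j$ form a progression of step $1/J$. With $l^*=\min_jl(j)$, every $l(j)$ is $l^*$ or $l^*+1$.

Two points of cluster $j$ that differ in one of their first $l-1$ digits are at distance at least $s_jQ^{1-l}/4>b$. So all neighbors of site $0$ share its cluster and its first $l-1$ digits.

If $k\mu_{l^*+1}<1$, it follows that
$$\mathbb P(\Omega)\ge\tfrac12(1-\mu_{l^*-1})^k\ge\tfrac12e^{-2M^2},$$
and (6) gives (5). It remains to treat $k\mu_{l^*+1}\ge1$, which implies $l^*+1\le L$.

*Step 6: the contribution of one digit.* Put $V=\mathbb EF_{l^*-1}^2\ge1$. For every $l=l(j)$, Step 2 gives
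$$\mathbb EF_{l-1}^2\le2V,\qquad\mathbb E[F_{l-1}^2;\,|F_{l-1}|\le B]\ge V/2.$$

Write $\mathbb E_j$ for expectation given that site $0$ is in cluster $j$. Let $\mathcal N$ be the set of observed sites sharing its cluster and its first $l-1$ digits. For $0\le p\le\infty$, put
$$U_i^p=\sum_{h=0}^pQ^{-h}v_{\sigma_{l+h}(i)} .$$
Let $(w_i^p)_{i\in\mathcal N}$ be the normalized weights formed from $K_1((U_0^p-U_i^p)/t_j)K_2(\|i\|/(n\rho))$, set to zero if all these products vanish. Define
$$\Gamma_j^p=\mathbb E_j\Big[F(0)\sum_iw_i^pF(i)\Big].$$
The weights $w^\infty$ are the true weights outside $\Omega$, so
$$\Gamma\le\frac1{2J}\sum_j\Gamma_j^\infty+u^2\,\mathbb P(\Omega).\tag{7}$$

By independence of the sites and the martingale property, $F$ may be replaced by $F_l$ in $\Gamma_j^0$. Moreover,
$$\xi(a)\xi(a')\le4+H^2\mathbf 1_{\{a=0\}}-H\mathbf 1_{\{a\ne0,\,a'=0\}} .$$
Since $H^2\le M$, conditioning on the first $l-1$ digits of site $0$ gives
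$$\Gamma_j^0\le10V-\tfrac12HVG_j,\qquad G_j=\mathbb E_j\Big[\mathbf 1_{\{\sigma_l(0)\ne0\}}\sum_iw_i^0\mathbf 1_{\{\sigma_l(i)=0\}}\Big].$$
Here we used that this conditioning does not change $G_j$.

Suppose that $1\le t_j<1+1/(8d)$ and $\sigma_l(0)=a\ne0$. By (3), the positive weights $w_i^0$ belong exactly to the sites of $\mathcal N$ within distance $n\rho$ whose $l$th digit is $0$ or $a$. This set is nonempty with probability at least $1/2$, because $k\mu_l\ge1$. Given the set, each member has digit $0$ with probability $1/2$, so these members receive expected total weight at least $\kappa/2$. Thus $G_j\ge\kappa/8$.

Since $\log Q\le9d$, the proportion of such $j$ is at least $1/(81d^2)-1/J\ge1/(100d^2)$. The choice of $H$ gives
$$\frac1J\sum_j\Gamma_j^0\le-2V.\tag{8}$$

*Step 7: the finer digits.* Fix $p\le P$ and $p'>p$, possibly infinite. Passing from $p$ to $p'$ moves $U_0^p-U_i^p$ by at most $4Q^{-p-1}$. Call $j$ *exceptional* if $t_j$ is within $4Q^{-p-1}$ of a distance between two possible values of $U^p$.

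There are at most $M^{2p+2}$ such distances. Each accounts for a proportion of indices $j$ of at most $8Q^{-p-1/2}+1/J\le9Q^{-p-1/2}$. If $j$ is not exceptional, the set of positive weights does not change, and A1 and A2 give
$$\sum_i|w_i^{p'}-w_i^p|\le8\Lambda\kappa^{-1}Q^{-p-1/2}.$$
For exceptional $j$, this sum is at most $2$. It therefore has a deterministic bound whose mean over $j$ is at most $CM^{-6p-2}$.

In $\Gamma_j^{p+1}-\Gamma_j^p$, we may replace $F$ by $F_{l+p+1}$, whose modulus on $\mathcal N\cup\{0\}$ is at most $H^{p+2}|F_{l-1}(0)|$. In $\Gamma_j^\infty-\Gamma_j^P$, we use $|F|\le BH$. Thus
$$\frac1J\sum_j|\Gamma_j^\infty-\Gamma_j^0|\le CV\sum_{p<P}H^{2p+4}M^{-6p-2}+CB^2H^2M^{-6P-2}\le\frac{CV}M\le V$$
for $d\ge d_0$. With (6), (7) and (8), this gives $\Gamma\le-\frac12+4u^2\beta$ and proves (5).

The last assertion of the theorem follows from Theorem 3.1. ∎

Finally, the sites cannot be dispensed with. Call a predictor *site-blind* if it is unchanged when the observed pairs $(X_i,Y_i)$ are permuted. This includes the Nadaraya–Watson predictor with any kernel and any permutation-invariant bandwidth selector.

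**Theorem 3.3.** *There is an absolute constant $c_0>0$ such that, for large $n$, every site-blind predictor has excess risk at least $c_0$ on some stationary field satisfying A3.*

**Proof.** Suppose that the excess risk is always at most $\epsilon\ge0$. Take independent uniform covariates, independent of responses with values $\pm1$. Averaging over the covariates and clipping to $[-1,1]$ do not increase the risk. They reduce the predictor to a function $g(\bar Y)$.

For independent responses of mean $v$, we have $\mathbb E(g(\bar Y)-v)^2\le\epsilon$. Hence
$$\mathbb E(g(\bar Y)-\bar Y)^2\le2\epsilon+2/\hat n .$$
Averaging over $v$ uniform in $[-1,1]$ shows that the same bound holds when $\bar Y$ is uniform on its $\hat n+1$ values.

Now let $U$ be uniform on $[0,2\pi)$ and $|v|\le1/2$. Given $U$, take independent responses with means
$$v+\tfrac12\cos\big(U+3\pi i_1/(2n)\big).$$
This field is stationary and $r=v$. Let $S$ count the observed responses equal to $1$, and let $S^{(i)}$ omit site $i$. Then
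$$\frac{d}{dv}\mathbb P_v(S\ge s)=\frac12\sum_i\mathbb P_v(S^{(i)}=s-1).$$
Since $S=s$ implies $S^{(i)}\in\{s-1,s\}$, integration gives $\int_{-1/2}^{1/2}\mathbb P_v(S=s)\,dv\le4/\hat n$. So, for some $v$,
$$\mathbb E(g(\bar Y)-\bar Y)^2\le16(\epsilon+1/\hat n).$$

Let $\phi_n$ be the mean of $\cos(3\pi i_1/(2n))$ over $\mathcal O_n$, so that $\phi_n\to-2/(3\pi)$. Conditioning on $U$ gives
$$\mathcal E(\bar Y)\ge\tfrac18\big((1-\phi_n)^2-1\big)\ge\tfrac1{20}$$
for large $n$. The risks of $g(\bar Y)$ and $\bar Y$ differ by at most $4\,\mathbb E|g(\bar Y)-\bar Y|$. Therefore $\epsilon+16\sqrt{\epsilon+1/\hat n}\ge1/20$. ∎

**Remark 2.**

- Both lower bounds persist for finitely dependent fields whose range is allowed to depend on $n$. Attach to each site an independent copy of $Z$ and an independent uniform label. At site $i$, read the copy whose label is smallest in the cube of radius $R$ around $i$. The new field is stationary, finitely dependent, and has the same marginal law. As $R\to\infty$, its law on $\mathcal O_n\cup\{0\}$ converges in total variation to that of $Z$.
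- Theorem 3.2 allows the bandwidths to depend on the law of the field, but it does not cover bandwidths computed from the sample. Its example has a singular covariate law, and its errors are conditionally centered but not independent of the covariates.
- Theorems 3.1 and 3.2 give $\log(1/\gamma)=\log\tau_d+O(\log d)$ for the best exponent $\gamma$. Its exact value in a given dimension remains open.
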